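# Automatic Differentiation through the Step Size of Gradient Descent in Parametric Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study automatic differentiation of Gradient Descent when the step size is computed from the current iterate and is differentiated with it. The iteration map is then in general not differentiable at the minimizer, and the steps may exceed $2/L$, so the known convergence results do not apply. For exact line search, we prove that the derivatives of the iterates converge to the derivative of the minimizer for almost every parameter. For $C^4$ objectives and runs that converge only linearly, the derivative error is at most a constant times $k$ times the error of the $k$-th iterate, which is optimal. Shortening the step by any fixed factor destroys this result. With any cap above $2/L$ on the step size, there is an open set of problems and starting points on which the iterates converge linearly and their derivatives diverge exponentially. Divergence also occurs without a cap. Both negative results include Polyak's step size.

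## 1 Introduction

Consider the parametric problem

$$\min_{x\in\mathbb R^N} f(x,u),\qquad u\in\mathbb R^P, \tag{P}$$

with solution $x^*(u)$. Bilevel optimization and hyperparameter learning require $D_ux^*$. A common estimate is obtained by applying automatic differentiation (AD) to a solver such as

$$x^{(k+1)}=x^{(k)}-\alpha_k\nabla_xf(x^{(k)},u). \tag{GD}$$

Mehmood and Ochs [14] analyse this estimate for a constant step size. When the iterates converge like $q^k$, their bound for the derivatives is $O(kq^k)$. For backtracking line search they turn to an inexact scheme, because the step size is not differentiable.

Exact line search has no such defect. Its step size is differentiable at every non-optimal point, and so is Polyak's step size. This raises a question: *does the derivative sequence converge when the step size is differentiated too?*

Near the minimizer, these step sizes depend mainly on the direction of $x-x^*$. Their gradients are therefore of order $1/\|x-x^*\|$, and the extra term in the derivative recursion is as large as the derivative error itself. The answer depends on how the directions evolve. We prove the following.

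- With exact line search, $D_ux^{(k)}\to D_ux^*$ for almost every $u$. On runs that converge only linearly, the loss against the iterates is $O(k^2)$ for a Lipschitz Hessian and $O(k)$ for a $C^4$ objective. For a scalar parameter, these bounds have at most countably many exceptions.
- If the step is multiplied by any $\omega\in(0,1)$ and capped at any level above $2/L$, the derivatives diverge exponentially on an open set of problems. The same holds for Polyak's step size.
- Without a cap, the mean derivative error diverges exponentially on every sufficiently ill-conditioned quadratic in the plane, parametrized by its minimizer. For an unbounded set of condition numbers, it diverges at almost every parameter.

### 1.1 Related Work

Gilbert [10] proved derivative convergence for a smooth iteration map whose Jacobian at the fixed point has spectral radius below one. Beck [2] allowed a convergent sequence of maps. Griewank et al. [12] treated variable preconditioners, both differentiated and frozen, under a contraction hypothesis. Bolte et al. [4] covered nonsmooth maps with contractive generalized Jacobians.

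The closest result is by Mehmood and Ochs [15]. It allows step sizes that do not converge, but keeps them below $2/L$ and ignores their dependence on $u$ (Theorem 16 and Remark 17(iii) there). Our convergence theorem has neither restriction.

Gratton et al. [11] and Christianson [5] differentiated conjugate gradients for linear systems. Scieur et al. [22] and Mehmood et al. [16] studied a transient growth of the derivative error, whereas the growth found here is permanent. Metz et al. [17] discussed chaos as a cause of exploding unrolled gradients.

For quadratics, Akaike [1] showed that the directions of exact line search approach a two-cycle; see also Forsythe [8]. Pronzato et al. [21] determined which cycles are stable. Our Lemma 2 adapts the classical argument, in a form close to that of Faber et al. [7], to non-quadratic objectives. Chaotic behaviour of relaxed steepest descent was observed in [6, 20]. The limit map in Section 4 is a generalized Boole transformation [23]. The proof of Proposition 5(b) uses the standard device of following a non-recurrent critical orbit [3, 18].

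To our knowledge, neither convergence nor divergence of the fully differentiated methods considered here had been proved.

## 2 Problem Setting

Let $\mathcal U\subset\mathbb R^P$ be open and let $f\in C^2(\mathbb R^N\times\mathcal U)$. We assume the following throughout.

**Assumption A1.** The matrix $\nabla_x^2f(x,u)$ is positive definite for all $(x,u)$, and $f(\cdot,u)$ has a minimizer.

**Assumption A2.** The map $D(\nabla_xf)$ is locally Lipschitz continuous.

In [14], positive definiteness is required only at the minimizer. We need it along the run, so that the exact step is unique and differentiable.

The starting point $x^{(0)}$ does not depend on $u$. We write

$$H=\nabla_x^2f(x^*(u),u),\quad e_k=x^{(k)}-x^*,\quad g_k=\nabla_xf(x^{(k)},u),\quad r_k=\|g_k\|,\quad \theta_k=g_k/r_k,$$

and let $L$ be the largest eigenvalue of $H$. A run stops if $g_k=0$. The constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line.

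### 2.1 Step Size Rules

For $g=\nabla_xf(x,u)\ne0$, define

$$\alpha^E(x,u)=\operatorname*{argmin}_{\alpha>0}f(x-\alpha g,u),\qquad \alpha^P(x,u)=\frac{2\,(f(x,u)-f(x^*(u),u))}{\|g\|^2}.$$

We consider exact line search,

$$\alpha_k=\alpha^E(x^{(k)},u), \tag{E}$$

and the shortened rules

$$\alpha_k=\min\{\bar\alpha,\ \omega\,\alpha^E(x^{(k)},u)\}\quad\text{or}\quad\alpha_k=\min\{\bar\alpha,\ \omega\,\alpha^P(x^{(k)},u)\}, \tag{S}$$

where $\omega\in(0,1)$ and $\bar\alpha\in(0,\infty]$. With $\omega=1/2$, the second rule is Polyak's step size [19], which is often used with a cap [13].

### 2.2 AD of the Step Size

A dot denotes the derivative with respect to one coordinate of $u$. Forward mode AD computes

$$\dot g_k=\nabla_x^2f(x^{(k)},u)\,\dot x^{(k)}+\nabla_{xu}f(x^{(k)},u),\qquad \dot x^{(k+1)}=\dot x^{(k)}-\alpha_k\dot g_k-\dot\alpha_kg_k. \tag{GD-F}$$

Reverse mode returns the same derivative [9]. If the two terms of a minimum in (S) are equal, either one may be differentiated.

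For $z\neq0$ and symmetric $A$, let $\mu(z,A)=\langle z,Az\rangle/\|z\|^2$. The first lemma compares the step sizes with those of the quadratic model.

**Lemma 1.** *The following estimates hold locally uniformly in $u$ and $x^{(0)}$.*

*(a) Under (E) or (S), $r_k\asymp\|e_k\|$, and $r_j\le C\rho^{j-k}r_k$ for $j\ge k$.*

*(b) Let $(\alpha,\nu)$ be $(\alpha^E,2)$ or $(\alpha^P,1)$, and put $a(e)=1/\mu(H^{\nu/2}e,H)$. If $x(u)$ is differentiable and $e=x-x^*\neq0$ is small, then*

$$\alpha=a(e)+O(\|e\|),\qquad\dot\alpha=Da(e)\,\dot e+O(1+\|\dot e\|).$$

See Appendix A.1.

## 3 AD of Gradient Descent with Exact Line Search

We first describe the original sequence.

**Lemma 2.** *Every run of (GD) with (E) is of one of three types.*

1. *It terminates.*
2. *It converges quadratically: $0<r_{k+1}\le Cr_k^2$ for all $k$, with $C$ locally uniform in $u$.*
3. *It zigzags: $\theta_{2j}=\theta_*+O(\rho^j)$, where $\theta_*$ has nonzero components in exactly two eigenspaces of $H$.*

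This is shown in Appendix A.2. On a zigzagging run, $r_{k+2}/r_k$ has a positive limit, so convergence is only linear.

**Theorem 3.** *Under (E), the derivative sequence converges to $D_ux^*(u)$ for almost every $u\in\mathcal U$. More precisely, the following hold outside a Lebesgue null set.*

1. *If the run terminates at step $K$, then $D_ue_K=0$.*
2. *If it converges quadratically, then $\|D_ue_k\|=O(\|e_{k-1}\|^{1/3})$.*
3. *If it zigzags, then $\|D_ue_k\|=O(k^2\|e_k\|)$. If also $f\in C^4$, then*

$$\|D_ux^{(k)}-D_ux^*\|=O\big(k\,\|x^{(k)}-x^*\|\big).$$

*For $P=1$, statements 1 and 3 fail for at most countably many $u$. The constants may depend on $u$.*

Appendix A.3 contains the proof.

**Remark.** The bounds use the actual error of the run. No stability of the limiting cycle is assumed, and $H$ may have multiple eigenvalues. The main idea is that a derivative which grows along an unstable direction drives all nearby runs away from the cycle. The parameter is then isolated among those with similar behaviour, and there are only countably many such isolated points.

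## 4 AD of Gradient Descent with Shortened Steps

Suppose one eigenvalue of $H$ is much larger than the others. Let $y$ be the suitably scaled ratio of the corresponding error component to the remaining error. In the ill-conditioned limit, an uncapped step acts by

$$y\mapsto(1-\omega)y-\omega/y .$$

For $\omega=1$ this map has period two. For every $\omega\in(0,1)$ it uniformly expands the angle $\arctan y$. For $\gamma>2$, define

$$\tau_*=\min\Big\{\frac{\gamma-1}{1+\omega(\gamma-2)},\ \frac1{1-\omega}\Big\}>1.$$

For Polyak's step size, $\tau_*=2-2/\gamma$.

**Theorem 4.** *Let $\omega\in(0,1)$, $\gamma>2$ and $1<\tau<\tau_*$. There is $\delta>0$ such that the following holds for both rules in (S). Let $N\geq2$, let $L=\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $H$ at $u_0$, and let $v$ be a unit eigenvector for $L$. Suppose that*

$$|\bar\alpha L-\gamma|<\delta,\qquad\lambda_2<\delta^4L.$$

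*(a) Let $P=1$ and $|\langle v,\dot x^*(u_0)\rangle|>\delta\|\dot x^*(u_0)\|$. There is an open set of pairs $(x^{(0)},u)$, whose closure contains $(x^*(u_0),u_0)$, on which $\|\dot e_k\|\ge c\tau^k$ for all $k$.*

*(b) Let $f(x,u)=\frac12\langle x-u,H(x-u)\rangle$ with $u\in\mathbb R^N$. Whenever $x^{(0)}-u\notin\mathbb Rv$, there is $c>0$ with $\|D_ue_k\|\ge c\tau^k$ for all $k$.*

We prove this in Appendix A.4. All hypotheses in (a) are open conditions, and the iterates converge linearly by Lemma 1.

The next result removes the cap.

**Proposition 5.** *Use either rule in (S) with $\bar\alpha=\infty$, $x^{(0)}=0$ and*

$$f(x,u)=\tfrac12(x_1-u_1)^2+\tfrac{\varepsilon^2}2(x_2-u_2)^2 .$$

*(a) For every $\tau\in(1,2)$ and all sufficiently small $\varepsilon>0$,*

$$\int_{\|u\|\le1}\|D_ue_k\|\,du\ge c\tau^k\quad\text{for all }k.$$

*(b) For $1<\tau<1/\max\{\omega,1-\omega\}$, there are arbitrarily small $\varepsilon>0$ such that*

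$$\limsup_{k\to\infty}\|D_ue_k\|^{1/k}\ge\sqrt\tau$$

*for all $u$ outside a countable union of lines.*

The argument is given in Appendix A.5.

**Remark.** On these quadratics, the divergence is caused by the term $\dot\alpha_kg_k$. Indeed, $e_k=M_ke_0$ with $M_k=\prod_{j<k}(I-\alpha_jH)$, and dropping that term gives the derivative error $-M_k$. If $e_0$ has a nonzero component in every eigenspace, then $\|M_k\|=O(\|e_k\|)$.

## 5 Examples

**The factor $k$ is necessary.** Use (E) with $f=\frac12(x_1^2+2x_2^2)+x_1+ux_2$ and $x^{(0)}=0$. Then

$$e_{2j}=q(u)^je_0,\qquad q(u)=\frac{u^2}{(1+2u^2)(2+u^2)}.$$

For $u\notin\{0,\pm1\}$ we have $q'(u)\neq0$, so $\|\dot e_{2j}\|\asymp j\|e_{2j}\|$.

**Exceptional parameters exist.** Use (E) with $f=\frac12(x_1^2+2x_2^2+6x_3^2)+x_1+x_2+ux_3$ and $x^{(0)}=0$. At $u=0$, every step size is $2/3$, and $\dot\alpha_k=0$ by symmetry. The iterates converge like $3^{-k}$, while the third component of $\dot g_k$ is $(-3)^k$.

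**Ridge regression.** Take $f=\frac12(x_1-1)^2+\frac u2(x_1^2+x_2^2)$ and Polyak's step size with cap $10$. Here $H=\operatorname{diag}(1+u,u)$, and $\dot x^*$ is parallel to the first axis. For all small $u>0$, Theorem 4(a) gives an open set of starting points from which the derivative error grows at least like $1.7^k$.

## 6 Conclusion

AD through exact line search recovers the derivative of the minimizer almost everywhere. For $C^4$ objectives it loses the same factor $k$ as with a constant step size. Shortening the step by any fixed factor can turn this convergence into exponential divergence, although the iterates still converge linearly. We have not determined whether $k^2$ is optimal under A2 alone, or how large the set of condition numbers in Proposition 5(b) is.

## A Proofs

### A.1 Proof of Lemma 1

(a) The sublevel sets are bounded locally uniformly in $u$. On a compact convex set, the Hessian is bounded above and below. Hence, with $f^*=f(x^*,u)$, we have $\|g\|^2\asymp\|e\|^2\asymp f-f^*$.

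Exact line search decreases $f-f^*$ by a fixed fraction. The first rule in (S) takes a portion of the exact step that is bounded below. By convexity, it achieves at least that portion of the decrease. For the second rule, $\alpha_k$ is bounded below, and $\langle g,e\rangle\ge f-f^*$ gives

$$\|e_{k+1}\|^2\le\|e_k\|^2-2(1-\omega)\alpha_k\,(f(x^{(k)},u)-f^*).$$

This proves (a).

(b) Put $r=\|g\|$. Since $H\dot x^*+\nabla_{xu}f(x^*,u)=0$, Assumption A2 gives

$$\nabla_x^2f(x,u)\dot x^*+\nabla_{xu}f(x,u)=O(\|x-x^*\|). \tag{1}$$

Thus $g=He+O(r^2)$ and $\dot g=H\dot e+O(r(1+\|\dot e\|))$.

Integrating (1) from $x^*$ to $x$ gives $\langle g,\dot x^*\rangle+\partial_uf(x,u)-\partial_uf(x^*,u)=O(r^2)$. Therefore

$$f-f^*=\tfrac12\langle e,He\rangle+O(r^3),\qquad \tfrac{d}{du}(f-f^*)=\langle He,\dot e\rangle+O(r^2(1+\|\dot e\|)).$$

The quotient rule proves the claim for $\alpha^P$.

Now let $\alpha=\alpha^E$ and $x^+=x-\alpha g$. Let $A$ be the mean Hessian on $[x,x^+]$, and let $H^+,B^+$ be the values of $\nabla_x^2f,\nabla_{xu}f$ at $x^+$. The new gradient $g-\alpha Ag$ is orthogonal to $g$, so $\alpha=1/\mu(g,A)=a(e)+O(r)$. Differentiating the orthogonality relation gives, with $\theta=g/r$,

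$$r\dot\alpha=\frac{\langle\theta,H^+(\dot x-\alpha\dot g)+B^+\rangle+\langle\theta-\alpha A\theta,\dot g\rangle}{\langle\theta,H^+\theta\rangle}. \tag{2}$$

By (1), $H^+\dot x+B^+=H^+\dot e+O(r)$. Replacing each quantity by its value for the quadratic model changes the right side by $O(r(1+\|\dot e\|))$. For that model, the right side equals $\|He\|\,Da(e)\dot e$. Dividing by $r$ proves the claim. ∎

### A.2 Proof of Lemma 2

For $z\neq 0$ and $\mu=\mu(z,A)$, define

$$\sigma(z,A)=\frac{\|(\mu-A)z\|}{\|z\|},\qquad T(z,A)=\frac{(\mu-A)z}{\|(\mu-A)z\|}.$$

Both are smooth where $\sigma>0$. Consider a run that does not terminate. Let $A_k=H+O(r_k)$ be the mean Hessian on $[x^{(k)},x^{(k+1)}]$, and let $\mu_k,\sigma_k$ be the values of $\mu,\sigma$ at $(\theta_k,A_k)$. Then

$$\theta_{k+1}=T(\theta_k,A_k),\qquad r_{k+1}=r_k\sigma_k/\mu_k. \tag{3}$$

Since $\theta_{k+1}\perp\theta_k$, we have $\sigma_k=-\langle\theta_{k+1},A_k\theta_k\rangle$. Consequently,

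$$\sigma_{k+1}\langle\theta_{k+2},\theta_k\rangle=-\langle A_{k+1}\theta_{k+1},\theta_k\rangle=\sigma_k+O(r_k). \tag{4}$$

Thus $\sigma_{k+1}\ge\sigma_k-Cr_k$. By Lemma 1(a), the bounded sequence $(\sigma_k)$ has bounded variation, and its limit $\sigma_*$ satisfies

$$\sigma_k\le\sigma_*+Cr_k. \tag{5}$$

If $\sigma_*=0$, then (3) and (5) give quadratic convergence. Assume from now on that $\sigma_*>0$.

*Two eigenspaces survive.* By (4), $\sum_k\|\theta_{k+2}-\theta_k\|^2<\infty$. Moreover,

$$\theta_{2j+2}=p_j(H)\theta_{2j}+O(r_{2j}),\qquad p_j(\lambda)=\frac{(\mu_{2j}-\lambda)(\mu_{2j+1}-\lambda)}{\sigma_{2j}\sigma_{2j+1}}. \tag{6}$$

Each cluster point $\theta$ of $(\theta_{2j})$ therefore satisfies $p(H)\theta=\theta$ for a polynomial $p$ of degree exactly two. Since $\sigma(\theta,H)=\sigma_*>0$, it has components in exactly two eigenspaces, with eigenvalues $\lambda_a<\lambda_b$. Their squared norms $m$ and $1-m$ satisfy $m(1-m)(\lambda_b-\lambda_a)^2=\sigma_*^2$.

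Let $\Pi_\lambda$ denote the eigenprojections of $H$. The vector $(\|\Pi_\lambda\theta_{2j}\|^2)_\lambda$ has finitely many cluster points, and its increments tend to zero. Hence it converges. It follows that

$$p_j(\lambda)\to p(\lambda):=1+(\lambda-\lambda_a)(\lambda-\lambda_b)/\sigma_*^2 .$$

*The other components decay linearly.* Fix an eigenvalue $\lambda\notin\{\lambda_a,\lambda_b\}$, so that $p(\lambda)\ne1$. If $|p(\lambda)|<1$, the claim follows from (6).

Otherwise, it suffices to bound $\prod_{i=j}^{j'}|p_i(\lambda)|$ away from zero for all large $j\le j'$. Indeed, $\Pi_\lambda\theta_{2j}\to0$, so solving (6) backwards then gives $\Pi_\lambda\theta_{2j}=O(\sum_{i\ge j}r_{2i})$. The bound is clear when $|p(\lambda)|>1$.

In the remaining case, $p(\lambda)=-1$. Write $\lambda=t\lambda_a+(1-t)\lambda_b$, $p_i(\lambda_a)=1+a_i$ and $p_i(\lambda_b)=1+b_i$. By (6), $a_i=O(\|\theta_{2i+2}-\theta_{2i}\|+r_{2i})$, so $\sum a_i^2<\infty$. Also,

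$$\|\Pi_{\lambda_a}\theta_{2i+2}\|/\|\Pi_{\lambda_a}\theta_{2i}\|=1+a_i+O(r_{2i}).$$

The product of these ratios has a positive limit, so $\sum a_i$ converges. The same holds for $b_i$. Quadratic interpolation and (5) give

$$-p_i(\lambda)=\frac{2\sigma_*^2}{\sigma_{2i}\sigma_{2i+1}}-1-ta_i-(1-t)b_i\ \ge\ 1-ta_i-(1-t)b_i-Cr_{2i}.$$

The required products are therefore bounded away from zero.

*The direction converges.* Write $T^2(z,A)=T(T(z,A),A)$. Orthogonality of successive directions, and (4) with a constant matrix, show that

$$T^2(z,A)=z/\|z\|\quad\text{if $z$ lies in an $A$-invariant plane and }\sigma(z,A)>0. \tag{7}$$

Let $V$ be the sum of the two surviving eigenspaces. Every vector in $V$ lies in an $H$-invariant plane, and $\operatorname{dist}(\theta_{2j},V)=O(\rho^j)$. Hence (3) and (7) give $\|\theta_{2j+2}-\theta_{2j}\|=O(\rho^j)$. ∎

### A.3 Proof of Theorem 3

The exceptional sets are Borel. By Fubini's theorem in each coordinate direction, it suffices to treat $P=1$. We work on a compact parameter interval. The symbol $\Delta$ denotes the value at $u+t$ minus the value at $u$. By (1),

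$$\|\dot e_k\|\le C(\|\dot g_k\|+r_k). \tag{8}$$

**Terminating runs.** If the run first reaches $x^*$ at step $K$, then $e_K$ is $C^1$ near $u$. Its zeros with nonzero derivative are isolated, hence countable.

**Quadratically convergent runs.** Let $u$ be a density point of the set $Q$ of such parameters. By (GD-F) and (2),

$$\dot x^{(k+1)}=R_k\dot x^{(k)}+c_k,$$

where $R_k,c_k$ are bounded Lipschitz functions of $(x^{(k)},x^{(k+1)},\theta_k,u)$. In particular, $\|\dot x^{(k)}\|+\|\dot g_k\|\le C^{k+1}$ wherever these derivatives are defined.

Put $s=r_{k-1}(u)$. This number decays doubly exponentially in $k$, and $r_i(u)\ge cs$ for $i<k$. For large $k$ and $|t|\le s^{3/2}$, induction on $i<k$ gives

$$\tfrac12r_i(u)\le r_i(u+t)\le2r_i(u),\qquad\|\Delta\theta_i\|\le C^k|t|/s.$$

The recursion then gives $\|\Delta\dot g_k\|\le C^k|t|/s$, with a larger $C$.

By density, we can choose $t\in[s^{3/2}/2,s^{3/2}]$ with $u+t\in Q$. Both $r_k(u)$ and $r_k(u+t)$ are at most $Cs^2$. Taylor's formula yields

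$$\|\dot g_k(u)\|\le Cs^2/t+C^kt/s=O(C^ks^{1/2})=O(s^{1/3}).$$

Together with (8), this proves statement 2.

**Zigzagging runs.** Fix such a parameter $u$. Put $w_j=(\theta_{2j},\sqrt{r_{2j}})$ and $w_*=(\theta_*,0)$, so that $w_j(u)=w_*+O(\rho^j)$.

*Step 1: comparison of two runs.* By (3), $w_{j+1}=\Psi(w_j,A_{2j},A_{2j+1})$ for a map $\Psi$ that is smooth near $(w_*,H,H)$. Its derivative in $w$ at this point is the symmetric matrix

$$M=\operatorname{diag}\big(p(H)-\theta_*\theta_*^T,\ \sqrt{q_*}\big),\qquad q_*=\lim_j r_{2j+2}/r_{2j}.$$

On $V$, this follows from (7). For $V^\perp$, note that $T^2(z,H)$ is a polynomial in $H$ applied to $z$. Its coefficients depend only on the numbers $\|\Pi_\lambda z\|^2$, whose derivatives at $\theta_*$ vanish along $V^\perp$.

Strong convexity on compact sets and A2 give

$$\|\Delta A_k\|\le C(\|\Delta g_k\|+\|\Delta g_{k+1}\|+|t|).$$

The identity $g_{k+1}=g_k-A_kg_k/\mu(g_k,A_k)$ gives

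$$\|\Delta g_{k+1}\|\le C\|\Delta g_k\|+Cr_k\|\Delta A_k\|.$$

For small $r_k$, these imply

$$\|\Delta A_k\|+\|\Delta g_{k+1}\|\le C(\|\Delta g_k\|+|t|). \tag{9}$$

Let $\delta_j$ be the larger of the distances from $w_j(u)$ and $w_j(u+t)$ to $w_*$. Then $\|\Delta g_{2j}\|\le C\delta_j\|\Delta w_j\|$. Hence, whenever $\delta_j$ and $|t|$ are small,

$$\|\Delta w_{j+1}-M\Delta w_j\|\le C_0(\delta_j\|\Delta w_j\|+|t|). \tag{10}$$

*Step 2: the countable exceptional set.* For each open ball $B$ with rational centre and radius, and each integer $j_0$, consider

$$E(B,j_0)=\{u':\ w_j(u')\text{ is defined and lies in $B$ for all }j\ge j_0\}.$$

Discard the isolated points of all these sets. This removes countably many parameters. Assume that $u$ remains.

Let $\Pi_+$ be the spectral projection of $M$ for eigenvalues of modulus greater than one, and let $\Pi_0=I-\Pi_+$. Choose $\beta>0$ with $\|M\Pi_+w\|\ge(1+4\beta)\|\Pi_+w\|$ for all $w$. Choose $B\ni w_*$ so small that (10) applies in $B$ with $C_0\delta_j\le\beta/2$. Choose $j_0$ with $u\in E(B,j_0)$, and put $K=C_0/\beta$.

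Let $u+t\in E(B,j_0)$ with $t\ne0$ small. Suppose that, for some $j\ge j_0$,

$$\|\Pi_+\Delta w_j\|\ge\max\{\|\Pi_0\Delta w_j\|,\ K|t|\}. \tag{11}$$

The right side of (10) is then at most $2\beta\|\Pi_+\Delta w_j\|$, so

$$\|\Pi_+\Delta w_{j+1}\|\ge(1+2\beta)\|\Pi_+\Delta w_j\|\ge\|\Pi_0\Delta w_{j+1}\|.$$

Thus (11) persists and $\|\Delta w_j\|\to\infty$. This is impossible, since both runs stay in $B$. So (11) fails for every $j\ge j_0$.

As $u$ is not isolated in $E(B,j_0)$, we may divide by $|t|$ and let $t\to0$ within this set. We obtain

$$\|\Pi_+\dot w_j\|\le\max\{\|\Pi_0\dot w_j\|,K\}\qquad(j\ge j_0). \tag{12}$$

*Step 3: the bound under A2.* Divide (10) by $|t|$, let $t\to0$, and use (12). This gives

$$\|\Pi_0\dot w_{j+1}\|\le(1+C\rho^j)\|\Pi_0\dot w_j\|+C.$$

Hence $\dot w_j=O(j)$, and so $\dot g_{2j}\to0$. By (9), $\limsup_{t\to0}\|\Delta A_k\|/|t|$ is bounded in $k$. Put $\phi_k=\log(r_{k+1}/r_k)$. Equation (3) now gives $\dot\theta_k=O(k)$ and $\dot\phi_k=O(k)$. Since

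$$\frac{\dot g_k}{r_k}=\dot\theta_k+\Big(\frac{\dot r_0}{r_0}+\sum_{i<k}\dot\phi_i\Big)\theta_k, \tag{13}$$

we conclude from (8) that $\dot e_k=O(k^2r_k)$.

*Step 4: the bound for $f\in C^4$.* By (13), it suffices to show that $\dot\phi_k$ is bounded. Differentiating the integral that defines $A_k$, and using Step 3, gives $\dot A_k=\dot H+O(\rho^k)$.

Let $\phi=\log(\sigma/\mu)$ and

$$\Xi(z,A)=\phi(T^2(z,A),A)-\phi(z,A).$$

The difference $\phi_{k+2}-\phi_k$ is a smooth function of $(\theta_k,A_k,A_{k+1},A_{k+2})$, and this function equals $\Xi$ when the three matrices coincide. For even $k$, it follows that

$$\dot\phi_{k+2}-\dot\phi_k=D\Xi(\theta_*,H)[\dot\theta_k,\dot H]+O(k\rho^k).$$

We claim that $D\Xi(\theta_*,H)=0$. Let $S$ be the identity on the $H$-invariant plane $W=\operatorname{span}\{\theta_*,H\theta_*\}$ and minus the identity on $W^\perp$. The symmetry $(z,A)\mapsto(Sz,SAS)$ preserves $\Xi$ and fixes $(\theta_*,H)$. Therefore

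$$D\Xi(\theta_*,H)[z,A]=D\Xi(\theta_*,H)\big[\tfrac12(z+Sz),\ \tfrac12(A+SAS)\big].$$

Along the direction on the right, the vector stays in $W$, and $W$ stays invariant under the matrix. By (7), $\Xi$ vanishes there, which proves the claim.

For odd $k$, the same argument applies at $T(\theta_*,H)$. The differences $\dot\phi_{k+2}-\dot\phi_k$ are thus absolutely summable, and $\dot\phi_k$ is bounded. ∎

### A.4 Proof of Theorem 4

The hypotheses persist for $u$ near $u_0$. Fix such a $u$, and rescale $f$ and $\bar\alpha$ so that $L=1$. With $\nu$ from Lemma 1, decompose along $\mathbb Rv\oplus v^\perp$:

$$z:=H^{\nu/2}e=(\xi,\eta),\qquad \dot z:=H^{\nu/2}\dot e=(\dot\xi,\dot\eta).$$

This is a change of coordinates at the fixed $u$, so $H$ is not differentiated. Put

$$y=\xi/\|\eta\|,\qquad X=|\dot\xi|/(1+y^2).$$

A superscript $+$ denotes the value after one step. By Lemma 1, that step is

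$$z^+=z-\hat a(z)Hz+O(r^2),\qquad \hat a(z)\in\{\bar\alpha,\ \omega/\mu(z,H)\}, \tag{14}$$

according to the branch taken. The vector $\dot z$ is multiplied by the Jacobian of $z\mapsto z-\hat a(z)Hz$, up to an error $O(r(1+\|\dot z\|))$.

*The limit model.* Drop the remainders, and replace $H$ by $vv^T$ and $\bar\alpha$ by $\gamma$. Then $\eta^+=\eta$ and $y^+=F(y)$, where

$$F(y)=\begin{cases}(1-\gamma)y,&|y|\le y_c,\\(1-\omega)y-\omega/y,&|y|\ge y_c,\end{cases}\qquad y_c^2=\frac\omega{\gamma-\omega}.$$

With $Y=2(\gamma-1)y_c$, we have

$$|F(y)|\le\max\{\tfrac12,1-\omega\}\cdot\max\{Y,|y|\}. \tag{15}$$

Let $F^\#=|F'|(1+y^2)/(1+F^2)$ be the angular derivative. On the first branch it decreases with $|y|$, and equals $(\gamma-1)/(1+\omega(\gamma-2))$ at $y_c$. On the second branch,

$$F^\#(y)=\frac{(1-\omega)y^2+\omega}{(1-\omega)^2y^2+\omega^2}\ge\min\Big\{\frac1\omega,\frac1{1-\omega}\Big\}. \tag{16}$$

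Since $\tau_*\le1/\omega$, we have $F^\#\ge\tau_*$ on both branches. Also, $\partial\xi^+/\partial\xi=F'(y)$ and $\|\partial\xi^+/\partial\eta\|\le C_1:=2\omega/y_c$. In the limit model, therefore,

$$X^+\ge\tau_*X-C_1\|\dot\eta\|,\qquad\dot\eta^+=\dot\eta .$$

*Proof of (a).* Choose $c_0\in(0,1]$ and $\epsilon>0$ with

$$C_1c_0\le\tfrac12(\tau_*-\tau),\qquad\epsilon(3+Y^2)\le\min\{\tfrac12(\tau_*-\tau),\ (\tau-1)c_0\}.$$

Start with $|y_0|<Y$. Since $\dot e_0=-\dot x^*$, the hypotheses give $\|\dot\eta_0\|\le\delta|\dot\xi_0|$. Thus $\|\dot\eta_0\|\le c_0X_0$ for small $\delta$. Moreover, $X_0$ has a positive lower bound that does not depend on $r_0$.

The uncapped branch is taken only where $\mu(z,H)\ge\omega/\bar\alpha-O(r)$. There, the map in (14) and its Jacobian depend Lipschitz continuously on $H$, uniformly for $\|z\|=1$. The same is true of the capped branch. The regions in which the branches are taken extend past $|y|=y_c$ by an amount that tends to zero with $\delta$ and $r$. Finally, $r_k\le Cr_0$.

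We may therefore choose first $\delta$, and then $r_0$, so small that every step with $|y|\le Y$ satisfies $|y^+|\le Y$, by (15), and

$$X^+\ge\tau_*X-C_1\|\dot\eta\|-\epsilon(\|\dot z\|+X_0),\qquad\|\dot\eta^+\|\le\|\dot\eta\|+\epsilon(\|\dot z\|+X_0).$$

If $\|\dot\eta\|\le c_0X$ and $X\ge X_0$, then $\|\dot z\|+X_0\le(3+Y^2)X$. It follows that

$$X^+\ge\tau X,\qquad\|\dot\eta^+\|\le\tau c_0X\le c_0X^+.$$

By induction, $X_k\ge\tau^kX_0$. The conditions that $|y_0|<Y$ and that $r_0>0$ is small define the required open set.

*Proof of (b).* Here the remainders in (14) vanish, and $\eta_0\neq0$. For small $\delta$, (15) shows that $|y|$ shrinks by a fixed factor at each step until $|y|\le Y$.

Each one-step Jacobian is close to a bounded block triangular matrix with diagonal blocks $F'(y)$ and $I$, where $|F'|\ge1-\omega$. These Jacobians are thus invertible. Some parameter direction therefore has $\dot z=(1,0)$ at the first step with $|y|\le Y$. The induction in (a) applies from that step. ∎

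### A.5 Proof of Proposition 5

Write $z=H^{\nu/2}e=(\xi,\eta)$ and $y=\xi/\eta$, excluding the line $\eta_0=0$. For both rules, the step size is $\omega(1+y^2)/(y^2+\varepsilon^2)$. Hence $\eta^+=h(y)\eta$ and $y^+=F(y)$, where

$$h(y)=1-\frac{\omega\varepsilon^2(1+y^2)}{y^2+\varepsilon^2}\ge1-\omega,\qquad F(y)=\frac{y\,((1-\omega)y^2-\omega+\varepsilon^2)}{(1-\omega\varepsilon^2)y^2+(1-\omega)\varepsilon^2}.$$

Regard $F$ as a map of the angle $\arctan y\in\mathbb R/\pi\mathbb Z$, with angular derivative $F^\#$. Rotating $z_0$ and using $\|z_k\|\ge|\eta_k|$ gives

$$\|D_ue_k\|\ge\frac{c_\varepsilon}{\sqrt{1+y_0^2}}\prod_{j<k}h(y_j)F^\#(y_j). \tag{17}$$

Fix a small $b>0$ and consider the arc $|y|\ge b$, including $\infty$. As $\varepsilon\to0$, we have $h\to1$ uniformly on this arc, and $F$ converges in $C^2$, in the angular coordinate, to $F_0(y)=(1-\omega)y-\omega/y$. So $F$ is increasing on $[b,\infty)$ for small $\varepsilon$. Let $\psi$ be the inverse of this branch. We also have

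$$F(y)\le\frac{1-\omega}{1-\omega\varepsilon^2}\,y\qquad(y>0). \tag{18}$$

*Proof of (a).* Fix $n$ with $2^{1-1/n}>\tau$. Choose $R$, and then $b$, such that $\psi^{n+1}(0)\le R$ and $F(b)<-R$ for all small $\varepsilon$. The two inverse branches $\psi_+(y)=\psi(y)$ and $\psi_-(y)=-\psi(-y)$ are then defined on $[-R,R]$. They take positive and negative values, respectively.

Start from $|y|\le\psi(0)$ and apply a word in these branches with at most $n$ equal consecutive signs. After each change of sign, the modulus is at most $\psi(0)$. All points obtained thus have modulus in $[b,R]$.

There are at least $2^{k(1-1/n)}$ such words of length $k$, and they give distinct preimages under $F^k$. By change of variables, the angular integral of the right side of (17) is at least

$$c\,\Big(2^{1-1/n}\min_{|y|\ge b}h(y)\Big)^k.$$

For small $\varepsilon$, this is at least $c\tau^k$. Since $D_ue_k$ depends only on the direction of $u$, (a) follows.

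*Proof of (b).* We first show that, for large fixed $K$ and small $\varepsilon$,

$$hF^\#\ge\tau\quad\text{outside }Z:=\{\varepsilon/K\le|y|\le K\varepsilon\}. \tag{19}$$

There are three regions.

- On $|y|\ge b$, (16) even gives $h^2F^\#\ge\tau$.
- On $K\varepsilon\le|y|\le b$, differentiating $1/F$ gives $hF^\#=1/\omega+O(K^{-2}+b^2+\varepsilon^2)$.
- On $|y|\le\varepsilon/K$, we have $|F'|\ge c\varepsilon^{-2}$ and $|F|\le C|y|\varepsilon^{-2}$. Thus $F^\#\ge c/(\varepsilon^2+K^{-2})$, with $c$ independent of $K$.

Choosing $K$ large, $b$ small and then $\varepsilon$ small proves (19).

Since $F$ is odd, it suffices to describe the positive half of $Z$. Put $y=\varepsilon s$. Then

$$\frac1{\varepsilon F(\varepsilon s)}\to-\frac1\omega\Big(s+\frac{1-\omega}s\Big)\quad\text{in }C^2([1/K,K]).$$

The limit has strictly negative second derivative and one critical point. So $F$ has exactly one critical point $\varepsilon s_\varepsilon$ there, and $F(\varepsilon s_\varepsilon)\to-\infty$. With $d=|s-s_\varepsilon|$ and angular distance,

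$$F^\#(\varepsilon s)\asymp d,\qquad\operatorname{dist}\big(F(\varepsilon s),F(\varepsilon s_\varepsilon)\big)\asymp\varepsilon d^2, \tag{20}$$

uniformly in small $\varepsilon$.

Next we choose $\varepsilon$. Let $y_*$ be the positive solution of $F(y_*)=-y_*$. It tends to $\sqrt{\omega/(2-\omega)}$, and we may assume $y_*>2b$. Given a small $\varepsilon_0$, (18) provides $n$ with $\psi^n(y_*)>|F(\varepsilon s_\varepsilon)|$ at $\varepsilon=\varepsilon_0$. As $\varepsilon\to0$, the left side stays bounded and the right side tends to infinity. By continuity, equality holds for some $\varepsilon\in(0,\varepsilon_0)$. For this $\varepsilon$, the orbits of both critical values stay in $|y|\ge y_*$.

Exclude the countably many $y_0$ whose orbits hit a critical point, and suppose that $y_j\in Z$. Follow the short arc from $y_{j+1}$ to the nearby critical value. Fix a small length $\ell>0$, independent of $\varepsilon$, such that the arc lies in $|y|\ge b$ as long as it is shorter than $\ell$. There, $F$ is uniformly expanding with bounded second derivative. The arc therefore reaches length $\ell$ after finitely many steps, say $m$. The distortion over these steps is bounded, because the lengths grow geometrically.

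By (20),

$$D:=\prod_{i=j+1}^{j+m}F^\#(y_i)\ge\frac c{\varepsilon d^2},\qquad\text{so}\qquad dD\ge c\,\varepsilon^{-1/2}D^{1/2}.$$

Using $h(y_j)\ge1-\omega$, and $h^2F^\#\ge\tau$ on the next $m$ steps, we obtain

$$\prod_{i=j}^{j+m}h(y_i)F^\#(y_i)\ge c\,\varepsilon^{-1/2}\tau^{m/2}\ge\tau^{(m+1)/2},$$

provided $\varepsilon_0$ is small.

Split the orbit into such blocks and single steps outside $Z$. At the end of each piece, the product in (17) is at least $\tau^{k/2}$. There are infinitely many pieces, which proves (b). ∎
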